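# Truncated linear statistics of random matrices: the two phases beyond invariant ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_K=\sum_{n\le K}f(\lambda_n)$ be a sum over a fixed fraction of the largest eigenvalues of a random matrix. For invariant ensembles, Coulomb gas computations predict that a large deviation of $L_K$ either opens a gap in the density of eigenvalues or creates a logarithmic divergence. We prove this picture, near the transition, without invariance or independence. We treat real symmetric and complex Hermitian ensembles with Gaussian tails whose potential has a bounded Hessian, and mixtures of them. The function $f$ has a bounded second derivative and at most countably many critical points. Let $g$ be the force that the constraint exerts at the truncation point. If $g>0$, every limiting spectral distribution has a gap. Near a transition point where the density is $\rho_*>0$, the gap has width $\exp[-(2\pi^2\rho_*+o(1))/g]$. For $g<0$ near such a point, the locally averaged density diverges logarithmically, with coefficient exactly $|g|/2\pi^2$. For a class of real Wigner matrices with smooth non-Gaussian entries, we compute $g$ to leading order in the imposed deviation.

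## 1. Introduction

Much of what is known about rare spectral events concerns invariant ensembles, whose eigenvalues have the joint density

$$P(\lambda_1,\dots,\lambda_N)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_n e^{-\beta NV(\lambda_n)/2}.\tag{1}$$

With this formula, an event of probability $e^{-O(N^2)}$ becomes an electrostatic problem for a Coulomb gas [6].

Grabsch, Majumdar and Texier [2] applied this method to the truncated linear statistics

$$L_K=\sum_{n=1}^Kf(\lambda_n),\qquad\lambda_1\ge\dots\ge\lambda_N,\qquad K/N\to\kappa\in(0,1).$$

For monotone $f$ they found an infinite order phase transition at the typical value of $L_K$. The edge regime and the one-dimensional plasma were treated in [3, 4]. Grabsch [1] then considered general $V$ and non-monotone $f$.

His result can be described with one parameter. Let $\mu$ be the Lagrange multiplier of the constraint, let $c$ be the lower edge of the top $K$ eigenvalues, and put $g=-\mu f'(c)$. For $g>0$ (Phase I) the density $\rho$ has a gap of width $\Delta$. For $g<0$ (Phase II) it diverges at $c$. The computations of [1] give

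$$\ln\Delta\simeq-\frac{2\pi^2\rho_*}{g}\quad(g\to0^+),\qquad\rho(x)\simeq\frac{|g|}{2\pi^2}\ln\frac1{|x-c|}\quad(g<0),\tag{2}$$

where $\rho_*$ is the density at the transition point. There are thus two transition lines, $\mu=0$ and $f'(c)=0$. The mechanism is argued in [1] to be universal, but the argument starts from (1) and assumes the shape of the support.

Outside the invariant class, the typical fluctuations of $L_K$ have been studied for Wigner matrices [5]. Large deviation principles for the spectrum exist for deformed Gaussian matrices [7] and for entries with heavier than Gaussian tails [8]. A formal one, which treats the non-Gaussian part as a perturbation, appears in [9]. We know of no result on the two phases in a non-invariant ensemble.

The difficulty is that the eigenvectors also respond to the constraint, and so exert an unknown extra force on the eigenvalues. Formula (2) is sensitive to that force down to exponentially small distances. The aim of this paper is to show that it does not alter (2).

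### 1.1 Main results

Let $\mathcal H_N$ be the space of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices, with scalar product $\mathrm{Tr}\,XX'$. Write $\mathrm{tr}=N^{-1}\mathrm{Tr}$ and $\|X\|_p=(\mathrm{tr}|X|^p)^{1/p}$, and let $\|X\|$ be the operator norm.

**The ensembles.** Under $\mathbb P_N$, an auxiliary variable $\omega$ has an arbitrary law. Given $\omega$, the matrix $H$ has probability density $\exp[-\frac{\beta N}2\mathcal V_\omega(H)]$. We put $Y=\nabla\mathcal V_\omega$ and assume that, for a constant $A$ independent of $N$ and $\omega$,

$$\|Y(H)-Y(H')\|_2\le A\|H-H'\|_2,\qquad\mathbb E\,e^{N\,\mathrm{Tr}H^2/A}\le e^{AN^2}.\tag{3}$$

Examples are:

- the ensembles (1) with $V''$ bounded and $V$ of quadratic growth;
- one matrix of a multi-matrix model whose potential has a bounded Hessian and quadratic growth;
- the Wigner matrices of Theorem 4, also with a variance profile bounded above and below;
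- $H_0+\delta\mathsf G$, where $\delta>0$, $\mathsf G$ is a GOE or GUE matrix, and $\omega=H_0$ is any independent matrix obeying the second bound in (3).

Throughout, $f$ is $C^2$, $f''$ is bounded, and $f'$ has at most countably many zeros.

**The constraint.** We study probability measures $\mathbb Q_N=w_N(L_K)\,\mathbb P_N$, where $w_N\ge0$ and $\mathbb E\,w_N(L_K)^p\le e^{CN^2}$ for some $p>1$. This includes conditioning on any event about $L_K$ of probability at least $e^{-CN^2}$.

Let $\nu_N$ be the empirical distribution of the eigenvalues. Formula (6) below defines an observable $\mu_N$ that plays the role of the Lagrange multiplier. We call $(\nu,s,\mu)$ a *limit state* if each of its neighbourhoods $\mathcal O$ satisfies

$$\limsup_N\ \mathbb Q_N\big((\nu_N,L_K/N,\mu_N)\in\mathcal O\big)>0.$$

Limit states exist, and the random triple approaches their set in probability (Lemma 5). We do not assume uniqueness. For a limit state we put

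$$[b,c]=\{x:\nu((x,\infty))=\kappa\},\qquad\Delta=c-b,\qquad g=-\mu f'(c).$$

**Theorem 1.** *In every limit state, $\nu$ is absolutely continuous. If $g>0$, then $\Delta\ge e^{-C/g}$. The constant $C$ depends only on upper bounds for $A$, $\|f''\|_\infty$, $|\mu|$ and $g$.*

Our main result describes the approach to a transition.

**Theorem 2.** *Let $(\nu_j,s_j,\mu_j)$ be limit states. The ensemble, the weights and $\kappa$ may depend on $j$, while $A$ and $f$ are fixed. Suppose that $\mu_j$ is bounded, $g_j\to0$, $c_j\to c_*$, and $\nu_j$ converges weakly to a probability measure $\nu_*$. Then*

$$\rho_*=\lim_{\eta\downarrow0}\frac1\pi\int\frac{\eta\,d\nu_*(t)}{(t-c_*)^2+\eta^2}$$

*exists and is finite. Assume that $\rho_*>0$.*

**(I)** *If $g_j>0$ for all $j$, then $g_j\ln\Delta_j\to-2\pi^2\rho_*$.*

**(II)** *If $g_j<0$ for all $j$, then for each sufficiently large $j$ we have $\Delta_j=0$ and, for every bounded interval $I$,*

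$$\lim_{\eta\downarrow0}\frac{\nu_j(c_j+\eta I)}{\eta\ln(1/\eta)}=\frac{|g_j|}{2\pi^2}\,|I|.\tag{4}$$

Only the product $\mu_jf'(c_j)$ has to be small. The theorem therefore applies to both transition lines, and to their crossings, wherever a model reaches them at positive density. On the first line it takes the following form.

**Corollary 3.** *Suppose that, under $\mathbb P_N$, the probability that $\nu_N$ lies outside any given neighbourhood of some $\nu_0$ is exponentially small in $N^2$. Suppose that $\nu_0((c_0,\infty))=\kappa$, that $\nu_0$ has a continuous positive density $\rho_0$ near $c_0$, and that $f'(c_0)\ne0$. Take $w_N(L)\propto e^{-\beta N\mu L/2}$. Then, uniformly over limit states as $\mu\to0$,*

$$\Delta=\exp\frac{2\pi^2\rho_0(c_0)+o(1)}{\mu f'(c_0)}\qquad\text{if }\mu f'(c_0)<0.$$

*If $\mu f'(c_0)$ is positive and small, then $\Delta=0$ and (4) holds.*

For Wigner matrices we can impose the deviation directly. Let $H_{ij}=X_{ij}/\sqrt N$ be real symmetric, with independent entries for $i\le j$ and $X_{ii}\sim\mathcal N(0,2)$. Off the diagonal, $X_{ij}$ has variance one and density $e^{-h}$. We assume that $h$ is even and $C^2$, that $h''$ is bounded, and that $\liminf_{x\to\infty}h''(x)>0$. A random sign smoothed by an arbitrarily small Gaussian is an example. Put $k_4=\mathbb EX_{12}^4-3$, so that $k_4>-2$.

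Let $\nu_0$ be the semicircle law on $[-2,2]$, with orthonormal polynomials $p_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$. Define $c_0$ by $\nu_0((c_0,2))=\kappa$, and put

$$s_0=\int_{c_0}^2f\,d\nu_0,\qquad\varphi_k=\int_{c_0}^2f'p_k\,d\nu_0,\qquad\sigma^2=\sum_{k\ge0}\frac{\varphi_k^2}{k+1}+\frac{k_4}4\varphi_1^2>0.$$

**Theorem 4.** *Condition this Wigner matrix on $L_K\ge Ns$ if $s>s_0$, and on $L_K\le Ns$ if $s<s_0$. As $s\to s_0$, uniformly over limit states, $\mu\sim-(s-s_0)/\sigma^2$. Suppose also that $f'(c_0)\neq0$. On the side where $f'(c_0)(s-s_0)>0$,*

$$\Delta=\exp\Big[-\frac{\pi\sigma^2\sqrt{4-c_0^2}+o(1)}{f'(c_0)(s-s_0)}\Big].\tag{5}$$

*On the other side, for $s$ close to $s_0$, we have $\Delta=0$ and (4) holds.*

All these statements concern limiting spectral distributions. They do not exclude $o(N)$ eigenvalues inside the gap. The essential singularity that we establish is that of $\Delta$, and we do not construct a large deviation function.

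### 1.2 Outline of the paper

Section 2 replaces the saddle point equation by a balance of forces between matrices. Section 3 proves Theorems 1 and 2 and Corollary 3. Its main step follows the spectrum of $H-\tau S$, where $S$ is essentially the gradient of the potential. This spectrum obeys a backward Burgers equation in which the unknown force has cancelled. Section 4 proves Theorem 4.

Several ingredients have well-known origins. Loop equations and Catalan-type recursions are standard for matrix models [10]. The matrix $Y$ is the analogue of Voiculescu's conjugate variable [11], and Hessian bounds are used systematically in [12]. The characteristics of the complex Burgers equation are classical in free probability [13], and a reversed heat flow was used for local universality in [14]. A separation of phases similar to Theorem 1 occurs in a free boundary problem [15].

## 2. A Coulomb gas method without the joint distribution

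### 2.1 The multiplier and the balance of forces

Let $P$ be the projection on the top $K$ eigenvectors, and let $F=f'(H)P$. At matrices with simple spectrum, $F=\nabla L_K$. For a vector field $B$ on $\mathcal H_N$ put

$$\mathcal A(B)=\mathrm{tr}(YB)-\frac2{\beta N^2}\,\mathrm{div}B.$$

Integration by parts gives $\mathbb E\,\mathcal A(B)=0$ under $\mathbb P_N$ for compactly supported Lipschitz fields.

Fix $\xi\in C^2_b(\mathbb R)$ such that $\xi f'>0$ wherever $f'\ne0$. Put $\Xi=\xi(H)$ and

$$\mu_N=-\frac{\mathcal A(\Xi)}{\mathrm{tr}(F\Xi)}.\tag{6}$$

We write $\xi[x,t]=\frac{\xi(x)-\xi(t)}{x-t}$ for divided differences. Then $\mathrm{div}\,\Xi=\sum_k\xi'(\lambda_k)+\beta\sum_{k<l}\xi[\lambda_k,\lambda_l]$. The next lemma is proved in Appendix A.

**Lemma 5.** *There is a constant $M$ such that, with $\mathbb Q_N$-probability tending to one, $\|H\|_2+\|Y\|_2\le M$ and $\mathrm{tr}(F\Xi)\ge1/M$. In particular, $L_K/N$ and $\mu_N$ are then bounded. Moreover, $\nu_N$ approaches in probability a compact set of probability measures without atoms.*

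Call a sequence of scalar or matrix functions of $H$ *regular* if they are locally Lipschitz and, on each set $\{\|H\|_2+\|Y\|_2\le M'\}$, they are $O(1)$ and their differentials are $O(N)$. Matrices are measured in $\|\cdot\|_2$, and the bounds must be uniform in $\omega$.

**Proposition 6.** *(i) Let $B$ be a regular field. Let $\Gamma,\Gamma'$ be regular scalars with $|\mathcal A(B)-\Gamma|\le\Gamma'+O(1/N)$ almost everywhere. Then, in $\mathbb Q_N$-probability,*

$$|\Gamma+\mu_N\,\mathrm{tr}(FB)|\le\Gamma'+o(1).$$

*(ii) If $w_N(L)\propto e^{-\beta N\mu_1L/2}$ for $L/N$ in an open interval $I$, then every limit state with $s\in I$ has $\mu=\mu_1$.*

*Proof.* (i) The field $W=\mathrm{tr}(F\Xi)B-\mathrm{tr}(FB)\Xi$ satisfies $\partial_WL_K=0$. Let $\Psi$ be a regular scalar supported in $\{\|H\|_2+\|Y\|_2\le M+1\}$. Then

$$\mathbb E_{\mathbb Q_N}\mathcal A(\Psi W)=0.$$

For smooth $w_N$ this is integration by parts. The matrices with a repeated eigenvalue give no boundary term, since they have codimension at least two and $\Psi W$ is bounded. A general $w_N$ is obtained by approximation in $L^1$.

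The flow of $\Xi$ preserves the eigenvectors and the order of the eigenvalues. Hence $\partial_\Xi P=0$ and $\partial_\Xi\mathrm{tr}(FB)=O(N)$. Also $\partial_B\mathrm{tr}(F\Xi)=\mathrm{tr}((f'\xi)'(H)PB)=O(1)$. It follows that

$$\mathcal A(\Psi W)=\Psi\,\big[\mathrm{tr}(F\Xi)\mathcal A(B)-\mathrm{tr}(FB)\mathcal A(\Xi)\big]+O(1/N).$$

For $\Psi\ge0$ we obtain $\mathbb E_{\mathbb Q_N}\Psi Z\le O(1/N)$, where

$$Z=\mathrm{tr}(F\Xi)(\Gamma-\Gamma')-\mathrm{tr}(FB)\mathcal A(\Xi).$$

Define $\tilde Z$ by replacing $P$ with $\Theta(\sqrt N(H-\lambda_K))$, where $\Theta$ is a smooth step from $0$ to $1$ on $[-1,1]$. Then $\tilde Z$ is regular, and $Z-\tilde Z\to0$ in probability by Lemma 5. The choice

$$\Psi=\tilde Z_+\,(M+1-\|H\|_2-\|Y\|_2)_+$$

shows that $\tilde Z_+\to0$ in probability. Dividing by $\mathrm{tr}(F\Xi)$ gives one inequality, and replacing $B$ by $-B$ gives the other.

(ii) Now $Z=\mathcal A(\Xi)+\mu_1\mathrm{tr}(F\Xi)$ is regular. Let $\Psi$ be $Z$ times the same cutoff, times a nonnegative smooth function of $L_K/N$ compactly supported in $I$. Integration by parts along $\Psi\Xi$ gives $\mathbb E_{\mathbb Q_N}\Psi Z=O(1/N)$, which proves the claim. ∎

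Part (i) extends to complex combinations of fields, by applying it to $\mathrm{Re}(e^{i\alpha}B)$ for finitely many angles $\alpha$.

We compute divergences by the following rule, for bounded matrices $a,a'$.

**Divergence rule.** A term $a\,(dH)\,a'$ in $dB$ contributes $\mathrm{tr}\,a\ \mathrm{tr}\,a'+O(1/N)$ to $\frac2{\beta N^2}\mathrm{div}B$. If $S$ is an $A_1$-Lipschitz field, a term $a\,(dS)\,a'$ contributes at most $2A_1\|a\|_1\|a'\|_1$ in modulus.

Indeed, the map $X\mapsto aXa'$ on complex matrices has trace $\mathrm{Tr}\,a\,\mathrm{Tr}\,a'$ and trace norm $\mathrm{Tr}|a|\,\mathrm{Tr}|a'|$. Its compression to symmetric matrices has trace $\frac12(\mathrm{Tr}\,a\,\mathrm{Tr}\,a'+\mathrm{Tr}\,a^Ta')$.

We also use the standard fact that a Lipschitz function of a real variable acts on $(\mathcal H_N,\|\cdot\|_2)$ with the same Lipschitz constant.

### 2.2 The force is bounded

Fix a limit state. By diagonal extraction, we choose a subsequence of sizes and deterministic samples $(H,\omega)$ that converge to this state and have $\|H\|_2+\|Y\|_2\le M$. We can require that they satisfy any prescribed countable family of conclusions of Proposition 6(i). The fields used below depend continuously on their parameters, uniformly in $N$, so countably many suffice.

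We write $\langle X\rangle$ for the limit of $\mathrm{tr}X$ along a free ultrafilter on this subsequence. Norms $\|X\|_p$ now denote the corresponding limits.

Put $\psi(x)=(f'(x)-f'(c))\mathbf 1_{x>c}$ and $Y^\flat=Y+\mu\psi(H)$. This field is Lipschitz with constant $A_1=A+|\mu|\,\|f''\|_\infty$. Since $\nu$ has no atoms, $P$ and $\mathbf 1_{H>c}$ differ on $o(N)$ eigenvalues, all in a bounded interval. So for bounded $B$,

$$\langle YB\rangle+\mu\langle FB\rangle=\langle(Y^\flat-gP)B\rangle.$$

Let $\Lambda_0=|g|+3\sqrt{2A_1}$ and fix $\Lambda\ge\Lambda_0+4A_1$. Let $S$ be obtained from $Y^\flat$ by clipping its eigenvalues to $[-\Lambda,\Lambda]$. Then $S$ is $A_1$-Lipschitz and $\|S\|\le\Lambda$.

**Lemma 7.** $\|Y^\flat-S\|_1=0$.

*Proof.* Let $\vartheta$ be odd, bounded and $C^1$, with $0\le\vartheta'\le1$ and $\vartheta(u)=u$ on $[-\Lambda,\Lambda]$. Put $e_n=\langle|\vartheta(Y^\flat)|^n\rangle$ and, for $n\ge1$, $\phi=\vartheta|\vartheta|^{n-1}$. Then

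$$u\phi(u)\ge|\vartheta(u)|^{n+1},\qquad|\phi[u,u']|\le\sum_{i=0}^{n-1}|\vartheta(u)|^i|\vartheta(u')|^{n-1-i}.$$

Apply Proposition 6 to $B=\phi(Y^\flat)$, using the divergence rule with $a,a'$ the eigenprojections of $Y^\flat$. This gives

$$e_{n+1}\le|g|\,e_n+2A_1\sum_{i=0}^{n-1}e_i\,e_{n-1-i}.$$

The case $n=1$, with $e_1^2\le e_2$, gives $e_1\le\ell:=|g|+\sqrt{2A_1}$. The moments of the semicircle law with mean $\ell$ and variance $2A_1$ satisfy the same recursion, with equality and with $\ell$ in place of $|g|$. By induction they dominate $e_n$, so $e_n\le\Lambda_0^n$.

The fraction of eigenvalues of $Y^\flat$ outside $[-\Lambda,\Lambda]$ therefore tends to zero. Since $\|Y^\flat\|_2<\infty$, the Cauchy–Schwarz inequality finishes the proof. ∎

### 2.3 Equations for the limit state

Define the effective force $y$ by $\langle S\phi(H)\rangle=\int y\phi\,d\nu$ for bounded continuous $\phi$. Then $|y|\le\Lambda$. Put

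$$v=y-g\mathbf 1_{(c,\infty)},\qquad m(z)=\int\frac{d\nu(t)}{z-t},\qquad z=x+i\eta,\quad\eta>0.$$

We apply Proposition 6, Lemma 7 and the divergence rule to three fields.

First, $B=(z-H)^{-1}$ gives

$$m(z)^2=\int\frac{v(t)}{z-t}\,d\nu(t).\tag{7}$$

Second, let $R=(z-H+\tau S)^{-1}$ with $\tau$ real, so that $dR=R(dH-\tau\,dS)R$. Since $\|R\|_1\|R^2\|_1\le\|R\|_2^3$, the field $B=R^2$ gives

$$\big|\langle(S-gP)R^2\rangle-2\langle R\rangle\langle R^2\rangle\big|\le\Lambda|\tau|\,\|R\|_2^3.\tag{8}$$

Third, let $\chi_1,\chi_2\ge0$ satisfy $\int(1+k^2)|\hat\chi_i(k)|\,dk<\infty$, and let $a\in\mathbb R$. Take for $B$ the Hermitian part of $\chi_1(H)(S-a)\chi_2(H)$. Differentiating $\chi_i(H)$ through its Fourier representation gives

$$\begin{aligned}\Big|&\mathrm{Re}\big\langle(S-gP)\chi_1(H)(S-a)\chi_2(H)\big\rangle\\&-\iint\big(\chi_1[t',t]\chi_2(t)+\chi_2[t',t]\chi_1(t)\big)(y(t)-a)\,d\nu(t)\,d\nu(t')\Big|\le\Lambda\int\chi_1\,d\nu\int\chi_2\,d\nu.\end{aligned}\tag{9}$$

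Suppose that $\chi_1$ and $\chi_2$ have disjoint compact supports, that $\chi_2\le1$, and that $a=0$. The first term in (9) is then $\|\chi_1(H)^{1/2}S\chi_2(H)^{1/2}\|_2^2$, which lies between $0$ and $\Lambda^2\int\chi_1d\nu$. The double integral equals $-\iint\chi_1(t')\chi_2(t)\,y[t',t]\,d\nu\,d\nu$. Hence

$$0\le\iint\chi_1(t')\chi_2(t)\,\big(\Lambda-y[t',t]\big)\,d\nu\,d\nu\le(\Lambda^2+2\Lambda)\int\chi_1\,d\nu.\tag{10}$$

The left inequality says that $y[t',t]\le\Lambda$ for $\nu\otimes\nu$-almost all pairs. We may therefore choose a version of $y$ on all of $\mathbb R$ such that

$$|y|\le\Lambda\quad\text{and}\quad\Lambda t-y(t)\ \text{is nondecreasing}.\tag{11}$$

Let $J(\eta)$ be the increase of $\Lambda t-y(t)$ over $[c-\eta,c+\eta]$. In the right inequality of (10), let $\chi_1$ and $\chi_2$ approach the indicators of $[c-2\eta,c-\eta]$ and $[c+\eta,c+1]$. We obtain

$$J(\eta)\int_{c+\eta}^{c+1}\frac{d\nu(t)}{t-c}\le3(\Lambda^2+2\Lambda)\qquad\text{if }\nu([c-2\eta,c-\eta])>0.\tag{12}$$

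## 3. Universality of the two phases

### 3.1 The density at a given scale

Write $m=U-iD$, so that $D(z)/\pi$ is the density of $\nu$ smoothed at scale $\eta$ around $x$. Let $\mathsf E_z$ denote expectation under the probability measure

$$\frac1{D(z)}\,\frac{\eta\,d\nu(t)}{|z-t|^2},\qquad\text{and put}\quad u=\frac{t-x}\eta,\quad q=\frac1{1+u^2}.$$

The imaginary part of (7) gives $2U=\mathsf E_zv$. The derivative of (7) gives $2iDm'=\int(v-2U)(z-t)^{-2}d\nu$. Now

$$\frac1{(z-t)^2}=\frac1{|z-t|^2}\,\frac{u+i}{u-i},\qquad\frac{u+i}{u-i}=1-2q+2iuq.$$

Therefore

$$\eta m'=\frac1{2i}\mathsf E_z\Big[(v-2U)\frac{u+i}{u-i}\Big]=\mathsf E_z[(v-2U)uq]+i\,\mathsf E_z[(v-2U)q].\tag{13}$$

We will often use the elementary bound, valid for all $r>0$,

$$\mathsf E_z|\phi|\le\sup_{|t-x|\le r}|\phi(t)|+\frac{\eta}{r^2D(z)}\sup|\phi|.\tag{14}$$

Call a sequence of triples $(\nu,v,z)$, with $\nu$ and $v$ satisfying (7), *flat* if $\mathsf E_z|v-a|=o(D(z))$ for some constants $a$, which may vary along the sequence.

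**Lemma 8.** *Along a flat sequence, $m(x+\eta\zeta)-m(z)=o(D(z))$ locally uniformly in $\mathrm{Im}\,\zeta>0$. The law of $u$ under $\mathsf E_z$ tends to the standard Cauchy law. In particular, for bounded intervals $I$,*

$$\nu(x+\eta I)=\eta D(z)\,\big(|I|/\pi+o(1)\big).\tag{15}$$

*Proof.* For $z'=x+\eta\zeta$ with $\zeta$ in a compact set, the Poisson kernels at $z$ and $z'$ are comparable. So (13) gives $\eta|m'(z')|\le C\,\mathsf E_z|v-a|$, which proves the first claim. Consequently

$$\mathsf E_z\Big[\frac{(1+u^2)\,\mathrm{Im}\,\zeta}{|\zeta-u|^2}\Big]=\frac{D(x+\eta\zeta)}{D(z)}\to1.$$

Any limit law of $u$ on $\mathbb R\cup\{\infty\}$ is thus the Herglotz measure of the constant function $1$. This is the Cauchy law. Finally, $\nu(x+\eta I)=\eta D\,\mathsf E_z[(1+u^2)\mathbf 1_I(u)]$. ∎

### 3.2 Opening of a gap: proof of Theorem 1

We have $|U|\le\Lambda$. Transported to the unit disc, $m$ has bounded real part and so belongs to the Hardy space $H^2$. Hence $\nu$ is absolutely continuous. Fatou's theorem, applied to $2U=\mathsf E_zv$, shows that the boundary values satisfy $2U=v$ $\nu$-almost everywhere.

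Suppose that $g\ge0$. We claim that

$$\mathrm{Re}\,m'\le\Lambda/2.\tag{16}$$

From the definition of $m$, we have $\eta m'=-D\,\mathsf E_z[1-2q+2iuq]$. Comparison with (13) gives $\mathsf E_z[(v-2U)q]=-2D\,\mathsf E_z[uq]$. By (11), the function $\phi=v-2U-\Lambda\eta u$ is nonincreasing in $u$. Chebyshev's correlation inequality, with weight $q$, gives

$$\mathsf E_z[\phi uq]\ \mathsf E_zq\le\mathsf E_z[\phi q]\ \mathsf E_z[uq]=-(2D+\Lambda\eta)\big(\mathsf E_z[uq]\big)^2\le0.$$

Thus $\mathrm{Re}\,m'\le\Lambda(1-\mathsf E_zq)$. If $\mathrm{Re}\,m'>0$ then $\mathsf E_zq>\frac12$, so (16) follows.

By (16), the boundary function $\Lambda t-2U(t)$ has a nondecreasing version. Let $\gamma$ be its Stieltjes measure. Since $\partial_\eta D=-\mathrm{Re}\,m'=-\partial_xU$,

$$\Lambda+2\,\partial_\eta D(z)=\frac1\pi\int\frac{\eta\,d\gamma(t)}{|z-t|^2}.\tag{17}$$

The measure $\nu$ charges every left neighbourhood of $b$ and every right neighbourhood of $c$. Since $2U=v$ $\nu$-almost everywhere, (11) implies $\gamma([b,c])\ge g$. At $z=c+i\eta$, the right side of (17) is therefore at least $\frac g\pi\frac{\eta}{\eta^2+\Delta^2}$. Integrating over $0<\eta<r$, we find for $g>0$ that $\Delta>0$ and

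$$g\ln(r/\Delta)\le2\pi D(c+ir)+\pi\Lambda r.\tag{18}$$

Take $r=1$ and use $D(c+i)\le1$. This proves Theorem 1. ∎

### 3.3 The density near a transition point

We now work in the setting of Theorem 2, with a single $\Lambda$ for all $j$. It suffices to prove the conclusions along a subsequence of an arbitrary subsequence. By (11) and Helly's theorem, we may assume that $y_j\to y_*$ pointwise.

The bound $|U|\le\Lambda$ passes to $\nu_*$, so $\nu_*$ is absolutely continuous. In particular it does not charge the discontinuities of $y_*$. Hence (7) holds for $(\nu_*,y_*)$ with $g=0$, and (17) applies to this pair.

By (17), $D+\Lambda\eta/2$ is nondecreasing in $\eta$. So $\rho_*$ exists and is finite. Integrating (17) in $\eta$ also shows that $\gamma$ has no atoms, so the boundary function $U_*$ is continuous.

Assume $\rho_*>0$, and put $D_*=\pi\rho_*$ and $\bar y=2U_*(c_*)$. Since $y_*=2U_*$ $\nu_*$-almost everywhere, (14) shows that the points $c_*+i\eta$ are flat as $\eta\to0$. By (15), $\nu_*$ charges all one-sided neighbourhoods of $c_*$. So both one-sided limits of $y_*$ at $c_*$ equal $\bar y$. Using (11) again,

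$$\lim_{r\to0}\ \limsup_{j\to\infty}\ \sup_{|t-c_*|\le r}|y_j(t)-\bar y|=0.\tag{19}$$

This does not yet determine the gap, since (19) allows $y_j$ to have a jump of the same size as $g_j$. The next proposition uses (8) to show that $y_j$ does not contribute at leading order.

Choose $r_j\to0$ so slowly that $g_j\ln r_j\to0$ and $D_j(c_j+ir_j)\to D_*$.

**Proposition 9.** *Fix $\theta>0$, with $\theta<2\pi D_*$ in case (I). Uniformly for $e^{-\theta/|g_j|}\le\eta\le r_j$, the points $c_j+i\eta$ are flat as $j\to\infty$, and*

$$D_j(c_j+i\eta)=D_*+\frac{g_j}{2\pi}\ln\eta+o(1).\tag{20}$$

*Proof.* We omit the index $j$, except on $r_j$. Choose $d_0>0$ so that the main term of (20) stays in $[2d_0,1/(2d_0)]$ for large $j$. Let $\eta_*\ge e^{-\theta/|g|}$ be the smallest number such that $d_0\le D(c+i\eta)\le1/d_0$ on $[\eta_*,r_j]$. All estimates below are uniform on

$$\Omega=\{(z,\tau):\ \eta_*\le\eta\le r_j,\ \ |x-c|\le\eta,\ \ 0\le\tau\le\eta/d_0\}.$$

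By Harnack's inequality, $D(z)$ is bounded above and below on $\Omega$. By (14) and (19), $\mathsf E_z|y-\bar y|=o(1)$. So these points are flat, and

$$m(z)=\bar y/2-iD(c+i\eta)+o(1).\tag{21}$$

*Step 1: comparison of two resolvents.* Put $\tilde S=S-\bar y$, $R_0=(z-H)^{-1}$ and $R=(z-H+\tau\tilde S)^{-1}$. We show that

$$\|R-R_0\|_1=o(1).\tag{22}$$

Use (9) with $a=\bar y$ and $\chi_1=\chi_2=\chi$, where $\chi(t)=\eta^2/|z-t|^2$. We have

$$\int\chi\,d\nu=\eta D,\qquad\int\chi[t',t]\,d\nu(t')=-\eta\,\mathrm{Im}\frac{m(z)}{z-t}.$$

The last expression is bounded by $|m|$. Therefore

$$\eta^4\|R_0\tilde SR_0\|_2^2=\langle\tilde S\chi(H)\tilde S\chi(H)\rangle\le2(\Lambda+|m|)\,\eta D\,\mathsf E_z|y-\bar y|+\Lambda\eta^2D^2=o(\eta).$$

Let $\Pi$ be the spectral projection of $H$ on $\{|u|\le n\}$, with $n$ fixed. Then $\|\Pi\|_2^2\le(1+n^2)\eta D$. Hölder's inequality gives

$$\eta\|R_0\tilde SR_0\|_1\le\eta\|\Pi\|_2\|R_0\tilde SR_0\|_2+2\Lambda\eta\|(1-\Pi)R_0\|_2\|R_0\|_2\le o(1)+2\Lambda D\,\big(\mathsf E_z\mathbf 1_{|u|>n}\big)^{1/2}.$$

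Let $j\to\infty$ and then $n\to\infty$. By Lemma 8, $\eta\|R_0\tilde SR_0\|_1=o(1)$. Now

$$R-R_0=-\tau R_0\tilde SR_0\,(1-\tau\tilde SR),\qquad\|1-\tau\tilde SR\|\le1+2\Lambda/d_0,$$

which proves (22).

*Step 2: characteristics.* Put $G(z,\tau)=\langle R\rangle$. Then $\partial_zG=-\langle R^2\rangle$ and $\partial_\tau G=-\langle\tilde SR^2\rangle$. For $\eta_0\in[\eta_*,r_j]$, solve

$$\dot z=\bar y-2G(z,\tau),\qquad z(0)=c+i\eta_0.$$

By (21) and (22), $\dot z=2iD(c+i\eta)+o(1)$ in $\Omega$. The trajectory therefore stays in $\Omega$ until $\eta=r_j$, and $x-c=o(\eta)$ along it.

Apply (8) at the point $z-\tau\bar y$. Since $\|R\|_2^2=|\mathrm{Im}\,G|/\eta=O(1/\eta)$, we get

$$\frac{dG}{d\tau}=-\langle SR^2\rangle+2G\langle R^2\rangle=-g\langle PR^2\rangle+O(\eta^{-1/2}).$$

Only the constraint remains in the leading term. By (22) and Lemma 8,

$$\eta\langle PR^2\rangle=D\,\mathsf E_z\Big[\mathbf 1_{t>c}\,\frac{u+i}{u-i}\Big]+o(1)=\frac D\pi\int_0^\infty\frac{du}{(u-i)^2}+o(1)=\frac{iD}\pi+o(1).$$

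Dividing by $\dot\eta=2D+o(1)$ gives

$$\frac{dG}{d\eta}=-\frac{ig}{2\pi\eta}\,(1+o(1))+O(\eta^{-1/2}).$$

Integrate from $\eta_0$ to $r_j$. The errors sum to $o(1)$, because $|g|\ln(1/\eta_0)\le\theta$. At the start $G=m(c+i\eta_0)$, and at the end $-\mathrm{Im}\,G=D_*+o(1)$. This proves (20) on $[\eta_*,r_j]$.

In particular, $D(c+i\eta_*)$ lies strictly between $d_0$ and $1/d_0$ for large $j$. By minimality, $\eta_*=e^{-\theta/|g|}$. ∎

### 3.4 Phase I: an exponentially small gap

Let $\theta<2\pi D_*$ and $\eta=e^{-\theta/g_j}$. By Proposition 9 and (15), $\nu_j([c_j-\eta,c_j])>0$ for large $j$, so $\Delta_j<\eta$. Hence $\liminf g_j\ln(1/\Delta_j)\ge2\pi D_*$.

In (18), let $j\to\infty$ and then $r\to0$. This gives $\limsup g_j\ln(1/\Delta_j)\le2\pi D_*$. Since $2\pi D_*=2\pi^2\rho_*$, Theorem 2(I) follows. ∎

### 3.5 Phase II: a logarithmic divergence

We again omit $j$. For $z=c+i\eta$ and $g<0$, the real part of (13) reads

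$$-\eta\,\partial_\eta D=|g|\,\mathrm{Cov}_z(\mathbf 1_{u>0},uq)+\mathrm{Cov}_z(y,uq).\tag{23}$$

Along a flat sequence, the first covariance tends to $\frac1\pi\int_0^\infty u(1+u^2)^{-2}du=\frac1{2\pi}$. The second is bounded in modulus by $\mathsf E_z|y-y(c)|$.

Put $\eta_1=e^{-\theta/|g|}$ and apply Proposition 9 with $3\theta$. Summing (15) over dyadic scales gives, for large $j$,

$$\int_{c+\eta_1}^{c+1}\frac{d\nu(t)}{t-c}\ge\frac{D_*\theta}{8|g|},\qquad\nu([c-2\eta_1,c-\eta_1])>0.$$

By (12), we can fix $\theta$ so large that $J(\eta_1)\le|g|/20$ for all large $j$.

Consider any $\eta\le\eta_1^3$ with $D(c+i\eta)\ge D_*/2$. By (14) with $r=\eta_1$,

$$\mathsf E_z|y-y(c)|\le J(\eta_1)+O(\eta_1)\le|g|/10.$$

All such points are uniformly flat as $j\to\infty$. So (23) gives $-\eta\partial_\eta D\ge|g|/20$ at each of them, for large $j$. The condition $D\ge D_*/2$ holds at $\eta=\eta_1^3$, and therefore persists as $\eta$ decreases. It follows that $D(c+i\eta)\to\infty$ as $\eta\to0$.

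Now fix such a $j$ and let $\eta\to0$. The points $c+i\eta$ are flat, because $v$ is bounded and $D\to\infty$. By (15), $\Delta=0$, the condition in (12) holds for small $\eta$, and the integral in (12) diverges. Hence $J(0^+)=0$, which means that $y$ is continuous at $c$.

Then (14) and (23) give $-\eta\partial_\eta D\to|g|/2\pi$, so $D(c+i\eta)\sim\frac{|g|}{2\pi}\ln(1/\eta)$. With (15), this is (4). The proof of Theorem 2 is complete. ∎

*Proof of Corollary 3.* We have $|L_K|\le C(N+\mathrm{Tr}H^2)$. By (3) and Jensen's inequality, $\mathbb E\,w_N^2\le e^{C|\mu|N^2}$ for small $\mu$. By the Cauchy–Schwarz inequality, the measures $\nu$ of all limit states tend to $\nu_0$ as $\mu\to0$, and so $c\to c_0$. Their multiplier is $\mu$ by Proposition 6(ii). Apply Theorem 2. ∎

## 4. Application to Wigner matrices

We prove Theorem 4. Here $Y_{ij}=h'(X_{ij})/\sqrt N$ for $i\ne j$ and $Y_{ii}=H_{ii}$, so (3) holds. Put $\varepsilon=|s-s_0|$ and $\varphi=f'\mathbf 1_{(c_0,\infty)}$.

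### 4.1 The constrained matrix is close to a typical one

For small $\delta$, the map $H\mapsto H+\delta\Xi$ is a diffeomorphism. It multiplies the probability element by

$$\exp\big[-\tfrac12N^2\delta\,\mathcal A(\Xi)+O(\delta^2N^2)\big],$$

and it changes $L_K/N$ by $\delta\,\mathrm{tr}(F\Xi)+O(\delta^2)$. Under $\mathbb P_N$ we have $\mathcal A(\Xi)\to0$ by Proposition 6(ii). Also $L_K/N\to s_0$ and $\mathrm{tr}(F\Xi)\to\int\varphi\xi\,d\nu_0>0$.

Take $\delta=2(s-s_0)/\int\varphi\xi\,d\nu_0$. We conclude that the conditioning event has probability at least $e^{-C\varepsilon^2N^2}$ for large $N$.

The function $h$ is a bounded perturbation of a uniformly convex function, so the entries satisfy a logarithmic Sobolev inequality. This gives Gaussian concentration [16]: if $\mathbb P_N(\mathcal G_N)\ge\frac12$, the $\|\cdot\|_2$-distance from $H$ to $\mathcal G_N$ exceeds $r$ with probability at most $Ce^{-r^2N^2/C}$.

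Let $(\nu,\hat s,\mu)$ be a limit state. We can therefore choose the samples of Section 2.2 together with matrices $H^0$ that have the typical properties listed in Appendix B and satisfy

$$\|H-H^0\|_2\le C\varepsilon.\tag{24}$$

Write $\nu$ as the image of $\nu_0$ under the nondecreasing map $x\mapsto x+d(x)$, and expand $d=\sum_kd_kp_k$. By the Hoffman–Wielandt inequality and Taylor's formula,

$$\|d\|_{L^2(\nu_0)}\le C\varepsilon,\qquad\hat s-s_0=\sum_k\varphi_kd_k+O(\varepsilon^2).\tag{25}$$

In particular, $\nu\to\nu_0$ and $b,c\to c_0$ as $\varepsilon\to0$.

Let $m_0$ be the Stieltjes transform of $\nu_0$. It satisfies $m_0^2-zm_0+1=0$ and $\int p_k(t)(z-t)^{-1}d\nu_0=m_0^{k+1}$. For fixed $z$, we have $m-m_0=\int d(t)(z-t)^{-2}d\nu_0+O(\varepsilon^2)$. Since $m_0'=-m_0/(z-2m_0)$, this gives

$$zm-1-m^2=\sum_k(k+1)\,d_k\,m_0^{k+1}+O(\varepsilon^2).\tag{26}$$

### 4.2 Determination of the multiplier

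Let $T$ and $\hat T$ be the bounded solutions of the Stein equations [17]

$$h'T-T'=x,\qquad h'\hat T-\hat T'=T-1.$$

They are Lipschitz (Appendix B). Put $T_{ij}=T(X_{ij})$ and $\hat T_{ij}=\hat T(X_{ij})$ for $i\neq j$, with $T_{ii}=1$ and $\hat T_{ii}=0$.

Let $R=(z-H)^{-1}$. The fields $B_{ij}=T_{ij}R_{ij}$ and $\hat B_{ij}=\hat T_{ij}/\sqrt N$ are regular. Direct differentiation gives

$$\mathcal A(B)=\mathrm{tr}(HR)-\frac1{N^2}\sum_{i,j}T_{ij}R_{ii}R_{jj}+O(1/N),\qquad\mathcal A(\hat B)=\frac1{N^2}\sum_{i,j}(T_{ij}-1).$$

In what follows, $N\to\infty$ is taken first. By (24) and (B1), the matrix $\big((T_{ij}-1)/N\big)$ has operator norm $O(\varepsilon)$. Likewise, the vector $\big((R_{ii}-m_0)/\sqrt N\big)$ has Euclidean norm $O(\varepsilon)$. Hence

$$\frac1{N^2}\sum_{i,j}T_{ij}R_{ii}R_{jj}=m^2+m_0^2\,\mathcal A(\hat B)+O(\varepsilon^2).$$

Proposition 6, applied to both fields, now gives

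$$zm-1-m^2=-\mu\big[\langle FB\rangle+m_0^2\langle F\hat B\rangle\big]+O(\varepsilon^2).\tag{27}$$

We evaluate the bracket as $\varepsilon\to0$. Approximating $\varphi$ by Lipschitz functions and using (24) shows that $\|F-\varphi(H^0)\|_2\to0$. Up to an arbitrarily small error, we may therefore replace $F$ and $R$ by fixed polynomials in $H^0$.

After this replacement, evaluating $T$ and $\hat T$ at the entries of $H^0$ costs $O(\varepsilon)$, by (24), (B2) and the Cauchy–Schwarz inequality. Since $\int t(z-t)^{-1}d\nu_0=m_0^2$, (B3) gives

$$\langle FB\rangle\to\sum_k\varphi_km_0^{k+1}+\frac{k_4}3\varphi_1m_0^2,\qquad\langle F\hat B\rangle\to\frac{k_4}6\varphi_1.$$

Combining this with (26) and (27),

$$\sum_k(k+1)\,d_k\,m_0^{k+1}=-\mu\Big[\sum_k\Big(1+\frac{k_4}2\mathbf 1_{k=1}\Big)\varphi_k\,m_0^{k+1}+o(1)\Big]+O(\varepsilon^2).$$

The series in brackets is not identically zero, so $\mu=O(\varepsilon)$. Along any sequence $\varepsilon\to0$, extract a limit of $\mu/\varepsilon$ and a weak $L^2$ limit of $d/\varepsilon$, and compare the coefficients of $m_0^{k+1}$. Inserting the result in (25) yields

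$$\hat s-s_0=-\sigma^2\mu+o(\varepsilon).$$

Since $|\hat s-s_0|\ge\varepsilon$, we have $\mu\ne0$ for small $\varepsilon$. If $\hat s\ne s$, the weight would be constant near $\hat s$, and Proposition 6(ii) would give $\mu=0$. Hence $\hat s=s$ and $\mu\sim-(s-s_0)/\sigma^2$.

If $f'(c_0)\neq0$, then $g\sim f'(c_0)(s-s_0)/\sigma^2$. Theorem 2, with $\rho_*=\sqrt{4-c_0^2}/2\pi$, completes the proof. ∎

## 5. Conclusion

The two phases found in [1, 2] do not depend on the joint distribution (1). They occur in every ensemble satisfying (3), near any transition point of positive density, and the constants in (2) are unchanged. The ensemble enters only through the density at the transition and the relation between the deviation and the multiplier. For the Wigner matrices of Theorem 4, that relation depends to leading order on the entries only through their fourth cumulant.

The proof leaves several questions open in this generality. It does not decide whether the gap contains no eigenvalue at all, or whether the large deviation function, when it exists, is smooth across the transition. It also uses integration by parts, so discrete entries are covered only after an arbitrarily small Gaussian smoothing.

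## Appendix A. A priori bounds

We prove Lemma 5. By Hölder's inequality, an event is negligible under $\mathbb Q_N$ if its $\mathbb P_N$-probability is at most $e^{-C'N^2}$, with $C'$ large enough. By (3), we may thus assume $\|H\|_2\le M_1$ for some constant $M_1$.

The Lipschitz bound in (3) gives $\mathcal V_\omega(H+X)\le\mathcal V_\omega(H)+\mathrm{Tr}\,YX+\frac A2\mathrm{Tr}X^2$. Integrate the density over $X$. With $n=\dim\mathcal H_N$, we obtain

$$e^{-\beta N\mathcal V_\omega(H)/2}\le\Big(\frac{\beta NA}{4\pi}\Big)^{n/2}\exp\Big[-\frac{\beta N^2}{4A}\|Y\|_2^2\Big].$$

On $\{\|H\|_2\le M_1\}$, the right side is at most $\exp[\frac{\beta N^2}4(AM_1^2-\|Y\|_2^2/A)]$ times the density of a Gaussian invariant ensemble. This gives the bound on $\|Y\|_2$.

For the Gaussian ensemble, $\nu_N$ satisfies a large deviation principle at speed $N^2$. Its rate function has compact level sets and is infinite on measures with atoms [6]. A sufficiently high level set is the required compact set.

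Finally, suppose that $\nu_N$ tends to a measure $\nu$ in this set. Then $\liminf\mathrm{tr}(F\Xi)\ge\int_c^\infty f'\xi\,d\nu$. This is positive, because $\nu$ has no atoms and $f'$ has at most countably many zeros. Compactness gives a uniform lower bound. ∎

## Appendix B. A few facts on Wigner matrices

The solutions of the Stein equations are

$$T(x)=e^{h(x)}\int_x^\infty te^{-h(t)}dt,\qquad\hat T(x)=e^{h(x)}\int_x^\infty(T(t)-1)e^{-h(t)}dt.$$

Integration by parts gives

$$\mathbb E\,T(X)=1,\qquad\mathbb E[(T(X)-1)X^2]=k_4/3,\qquad\mathbb E[\hat T(X)X]=k_4/6.$$

The function $T$ is even and $\hat T$ is odd. For large $x$ we have $h'(x)\ge x/C$ and $0\le h''\le C$. Therefore

$$\frac x{h'}-\frac{Cx}{h'^3}\le T\le\frac x{h'}+\frac1{h'^2},\qquad|\hat T|\le\frac C{h'}.$$

Together with the two equations, this shows that $T$ and $\hat T$ are bounded and Lipschitz.

For a polynomial $\phi$, put $\phi_1=\int x\phi\,d\nu_0$. For all polynomials $\phi,\psi$, the following hold in $\mathbb P_N$-probability:

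$$\frac1N\sum_i\Big|\phi(H)_{ii}-\int\phi\,d\nu_0\Big|^2\to0,\qquad\frac1N\big\|(T_{ij}-1)\big\|\to0,\tag{B1}$$

$$\sum_{i\ne j}|\phi(H)_{ij}|^4=O(1),\tag{B2}$$

$$\frac1N\sum_{i\ne j}(T_{ij}-1)\,\phi(H)_{ij}\psi(H)_{ij}\to\frac{k_4}3\phi_1\psi_1,\qquad\frac1{N^{3/2}}\sum_{i\ne j}\hat T_{ij}\,\phi(H)_{ij}\to\frac{k_4}6\phi_1.\tag{B3}$$

The moment method gives (B1). It also shows that $\sqrt N\phi(H)_{12}$ is bounded in every $L^p$, which gives (B2). Finer results on these entries are in [18].

For (B3), let $H'$ be $H$ with the entries $12$ and $34$, and their transposes, set to zero. Expand the powers of $H$ in these entries. The semicircle moments obey the Catalan recursion, so in every $L^p$,

$$\sqrt N\phi(H)_{12}=\phi_1X_{12}+\sqrt N\phi(H')_{12}+o(1).$$

The same holds for the pair $34$. The variables $T(X)-1$, $(T(X)-1)X$ and $\hat T(X)$ are centred. Given $H'$, the rescaled summands of (B3) for these two pairs are therefore asymptotically independent, and their means are the stated limits. Chebyshev's inequality gives (B3).

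A diagonal argument over monomials now produces sets $\mathcal G_N$ of probability at least $\frac12$ such that (B1)–(B3) hold along every sequence $H^0\in\mathcal G_N$. These are the typical matrices of Section 4.
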